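# Approximate global minimization of discretized nonconvex energies in linear time, with an application to second-order criticality in multigrid optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite element energies on a uniform grid of the unit cube of $\mathbb R^d$, $d\ge2$, are considered. The integrand may be nonconvex in the unknown function and in its gradient, and may change arbitrarily between elements, subject to uniform coercivity, growth and local Lipschitz bounds. It is shown that a deterministic multigrid algorithm reaches the *global* minimum value to within $\epsilon$ in $\exp(C\epsilon^{-\gamma})\,n$ operations, where $n$ is the number of grid cells and $C,\gamma$ are independent of the mesh. For semiconcave integrands of quadratic growth, the cost is $\exp(C\epsilon^{1-d}\log(1/\epsilon))\,n$. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to the logarithmic factor. The method rests on a fixed family of test subspaces. When the element Hessians are bounded, nonnegative curvature on these subspaces implies approximate second-order criticality in the energy norm, uniformly in the mesh.

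**Keywords:** nonlinear optimization, global minimizers, multilevel problems, test directions, complexity.

## 1 Introduction

Multigrid optimization methods are designed for problems of the form

$$\min_{u\in V} f(u),\qquad f(u)=\sum_T |T|\,F_T\big(u(x_T),\nabla u|_T\big),\tag{1.1}$$

where $V$ is a finite element space on a grid with $n$ cells and the sum runs over the elements $T$, of volume $|T|$ and barycentre $x_T$. Their ambition is to solve (1.1) with work proportional to $n$. When the $F_T$ are nonconvex, as in models of phase transitions or image processing, one has to ask what kind of solution can be obtained at that price.

Recursive trust-region and regularization methods [18, 9] converge to first-order critical points. Borzì and Kunisch [6] seek better points by exploiting negative curvature on the coarsest grid. Gratton, Sartenaer and Toint [17] show that this may fail, because nonconvexity may be visible on fine grids only. They prove instead that multigrid trust-region methods produce *weakly* second-order critical points, at which the curvature is nonnegative along a fixed set of test directions. Such points need not be local minimizers, let alone global ones.

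Global guarantees have so far required either special structure or much more work. Convex lifting [23] applies to scalar problems that are convex in the gradient. Semidefinite hierarchies for polynomial integrands [15] converge asymptotically. Multiscale methods for discrete energies [4] are heuristic. Methods based on tree decompositions [7] are exponential in the treewidth, which is of order $n^{(d-1)/d}$ here. Finally, Baker's technique [5] cuts a problem into independent blocks of bounded size. It does not apply directly to (1.1), where the cost of a mismatch between blocks is unbounded and the gradients are constrained at every scale.

Our purpose is to show that approximate global minimization is nevertheless possible in linear time. We assume only that the $F_T$ obey uniform coercivity, $p$-growth and local Lipschitz bounds. The unknown may be vector-valued, and no relation is required between different $F_T$, so that a coarse discretization may carry no information on the problem. We obtain a point with $f(u)\le\min f+\epsilon$ in $\exp(C\epsilon^{-\gamma})n$ operations. For semiconcave integrands of quadratic growth, which include multi-well energies, the factor multiplying $n$ is $\exp(C\epsilon^{1-d}\log(1/\epsilon))$, and a factor $\exp(c\epsilon^{1-d})$ is unavoidable under the Gap Exponential Time Hypothesis. To our knowledge, even a polynomial-time approximation scheme was not known for these problems.

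The algorithm combines nested dissection [16] with the shifted dissections and "portals" introduced by Arora [3] for the travelling salesman problem, whose optimal dependence on $\epsilon$ was determined in [19]. The main new ingredient is Theorem 3.4. It states that every finite element function is close, in the energy norm, to one whose trace on *each* cube of a shifted dissection has a bounded number of degrees of freedom. Neither the error nor the Lipschitz constant grows with the number of levels.

Section 2 describes the test subspaces and the algorithm, whose global optimality and complexity are analyzed in Section 3. Section 4 applies the same subspaces to second-order criticality. Conclusions and extensions are given in Section 5.

## 2 A multigrid algorithm with incomplete interface information

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $h_j=2^{-j}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $B(x,\rho)$ for the closed cube of centre $x$ and side $2\rho$.

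Given an origin $\sigma$, the Kuhn triangulation of level $j$ is cut out by the hyperplanes on which some $(x-\sigma)_k$, or some $(x-\sigma)_k-(x-\sigma)_l$ with $k\neq l$, belongs to $h_j\mathbb Z$. These triangulations are nested, and their edge vectors are $\pm h_j$ times nonzero 0–1 vectors. Every node of level $j$ is a node, or the midpoint of an edge, of level $j-1$.

A *function of level $j$* is a continuous $\mathbb R^\nu$-valued map that is affine on each simplex of level $j$. Its partial derivatives are difference quotients along edges parallel to the axes. The scalar nodal basis function, or *hat*, at the node $a$ of level $j$ is denoted by $\varphi_{j,a}$. It is supported in $B(a,h_j)$.

In (1.1), $V$ is the space of functions of level $r\ge1$, with origin $0$, that vanish outside $\Omega$. The elements are the simplices of level $r$ in $\overline\Omega$, and $n=2^{dr}$. The inequalities of Jensen and Poincaré give

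$$\sum_T|T|\,|u(x_T)|^q\le\|u\|_q^q\le\|\nabla u\|_q^q\qquad(u\in V,\ q\ge1).\tag{2.1}$$

An *operation* is an arithmetic operation, a rounding, a comparison, a memory access or an evaluation of one $F_T$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$, $\nu$ and the constants in the assumptions in force, and never on $r$.

We now define the test subspaces. Fix $P=2^K$ with $K\ge1$ an integer, and consider the origins

$$\sigma_s=-h_r\left\lfloor \frac{s}{(P+1)h_r}\right\rfloor(1,\dots,1),\qquad s=0,\dots,P .$$

(Diagonal shifts with an odd denominator are a known substitute for random shifts; see [10].) All these origins give the same triangulation of level $r$.

For a given $s$, the *root* $Q_*=\sigma_s+[0,2]^d$ contains $\Omega$. We split it recursively into $2^d$ equal *children*, down to the *leaves*, which have side $h_r$. A cube $Q$ of this dissection has *level* $i\in\{-1,\dots,r\}$ if its side is $h_i$, and $x_Q$ denotes its lowest corner. Its *portals* are the nodes of level $\min(i+K,r)$ on $\partial Q$, and $Y_Q$ is the space of traces on $\partial Q$ of functions of that level. There are at most $CP^{d-1}$ portals, and a member of $Y_Q$ is determined by its values there. We set

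$$W_s=\{w\in V\mid w|_{\partial Q}\in Y_Q\text{ for every cube }Q\text{ of the dissection}\}.\tag{2.2}$$

These subspaces do not depend on $f$.

To minimize over $W_s$, we tabulate on each cube a model of the least energy compatible with a given trace. For $Q$ of level $i$, the *coordinates* of $y\in Y_Q$ are the entries of $y(x_Q)$ and of the vectors $(y(a)-y(x_Q))/h_i$, where $a$ runs over the other portals. Let $\|y\|_Q$ be their largest absolute value. Given $\Lambda\ge1$ and $\delta>0$, put

$$\delta_i=\frac{\delta}{(r-i+1)^2},\qquad G_i=\delta_i\mathbb Z\cap[-\Lambda,\Lambda].$$

The set $\mathcal S_Q$ of *states* consists of the $y\in Y_Q$ whose coordinates lie in $G_i$. Coarse cubes are thus treated more accurately, which is affordable because there are few of them.

A state of a leaf prescribes the values at all its vertices, and we identify it with a function of level $r$ on the leaf. For other cubes, a *completion* of $y\in\mathcal S_Q$ is a map $g$ on the union of the boundaries of the children $Q'$ such that

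- $g=y$ on $\partial Q$, and $g|_{\partial Q'}\in Y_{Q'}$ for each child;
- $g(a)\in y(x_Q)+h_iG_i^\nu$ at each portal $a$ of a child that lies in the interior of $Q$.

> **Algorithm 2.1: Multigrid Algorithm with Incomplete Interface Information**
>
> **Step 0: Initialization.** The parameters $P$, $\Lambda\ge1$ and $\delta\in(0,1/P]$ are given. Perform Steps 1 to 3 for $s=0,\dots,P$.
>
> **Step 1: Fine-to-coarse sweep.** For a leaf $Q\subset\overline\Omega$ and $y\in\mathcal S_Q$, set $m_Q(y)=\sum_{T\subset Q}|T|F_T(y(x_T),\nabla y|_T)$. For the other leaves, set $m_Q(0)=0$ and $m_Q(y)=+\infty$ if $y\ne0$. Then, for $i=r-1,\dots,-1$, each $Q$ of level $i$ and each $y\in\mathcal S_Q$, compute by enumeration
> $$m_Q(y)=\min_g\ \sum_{Q'}\ \min\{m_{Q'}(y')\mid y'\in\mathcal S_{Q'},\ \|g-y'\|_{Q'}\le5\delta_{i+1}\},\tag{2.3}$$
> where $g$ runs over the completions of $y$, $Q'$ runs over the children of $Q$, and $\min\emptyset=+\infty$.
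>
> **Step 2: Coarse-to-fine sweep.** Set $y_{Q_*}=0$. Given $y_Q$ at level $i<r$, let $g_Q$ and the states $y_{Q'}$ attain the minima in (2.3). Let $\pi_{Q'}$ be the function of level $\min(i+1+K,r)$ on $Q'$ that equals $g_Q-y_{Q'}$ at the portals of $Q'$ and $(g_Q-y_{Q'})(x_{Q'})$ at the other nodes. On each leaf $Q$, define $u=y_Q+\sum\pi_{Q'}$, the sum being over the cubes $Q'\supseteq Q$ other than the root.
>
> **Step 3: Boundary correction.** For $k=1,\dots,d$ in turn, replace the values at the nodes $a\in\overline\Omega$ by
> $$u(a)-(1-a_k)\,u(a|_{a_k=0})-a_k\,u(a|_{a_k=1}).$$
> Let $u_s$ be the resulting function of level $r$ on $\overline\Omega$, extended by zero.
>
> **Step 4: Selection.** Return the $u_s$ with the least value of $f$.

Since $m_Q(0)$ is finite for every $Q$, Step 2 is well defined. We first verify that the algorithm glues the chosen states correctly and that its cost is linear in $n$.

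**Lemma 2.1** *For each $s$, we have $u_s\in V$ and*

$$|u_s-y_Q|+|\nabla(u_s-y_Q)|\le CP\delta\quad\text{on every leaf }Q\subset\overline\Omega.\tag{2.4}$$

*Algorithm 2.1 requires at most $\exp\big(CP^{d-1}\log(P\Lambda/\delta)\big)\,n$ operations.*

**Proof.** Put $u_Q=y_Q$ on leaves and, for other cubes, $u_Q=u_{Q'}+\pi_{Q'}$ on each child $Q'$. If $u_{Q'}$ has trace $y_{Q'}$, then $u_{Q'}+\pi_{Q'}$ has trace $g_Q$. By induction, $u_Q$ is therefore continuous, of level $r$, and has trace $y_Q$. The function built in Step 2 is $u_{Q_*}$.

For $Q'$ of level $i$, the tolerance in (2.3) gives $|\pi_{Q'}|+|\nabla\pi_{Q'}|\le CP\delta_i$. Since $\sum_i\delta_i\le2\delta$, the function $u_{Q_*}$ satisfies the bound (2.4) on every leaf.

The states chosen outside $\Omega$ are zero, and so is the trace on $\partial Q_*$. The nodal values and difference quotients of $u_{Q_*}$ on $\partial\Omega$ are thus at most $CP\delta$. Consequently, each of the $d$ corrections of Step 3 has values and difference quotients at most $CP\delta$. The $k$th correction annihilates $u$ on the faces $x_k\in\{0,1\}$ and preserves the zeros on the faces already treated. This proves the first assertion.

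There are at most $C2^{-dk}n$ cubes of level $r-k$. On each of them, Step 1 costs at most $(3\Lambda(k+1)^2/\delta)^M$ operations, for some $M$ with $1\le M\le CP^{d-1}$. Moreover,

$$\sum_{k\ge0}2^{-dk}(k+1)^{2M}\le(CM)^{2M}.$$

The sums in Step 2 are accumulated by interpolation from parent to child, at a cost of $CP^d$ per cube. Steps 3 and 4 cost $Cn$ for each $s$. Summing over the $P+1$ values of $s$ completes the proof. □

## 3 Global optimality and complexity

Our assumptions involve constants $p>1$ and $\kappa\ge1$ that are common to all elements. We write $\zeta=(z,\xi)\in\mathbb R^\nu\times\mathbb R^{\nu\times d}$.

**AF.1** The integrands are coercive and of $p$-growth, that is,
$$\kappa^{-1}|\xi|^p-\kappa(1+|z|)\le F_T(z,\xi)\le\kappa(1+|z|+|\xi|)^p.$$

**AF.2** The integrands are locally Lipschitz continuous, that is,
$$|F_T(\zeta)-F_T(\zeta')|\le\kappa(1+|\zeta|+|\zeta'|)^{p-1}|\zeta-\zeta'|.$$

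The next assumption is used only for our sharpest bound.

**AF.3** We have $p=2$, and $F_T(\zeta)-\kappa|\zeta|^2$ is concave.

For $p=2$, it holds for smooth integrands whose Hessians are uniformly bounded above. It also holds for the multi-well integrands $\operatorname{dist}^2(\xi,\mathcal K_T)$.

We start by showing that the algorithm competes with every Lipschitz member of the test subspaces.

**Lemma 3.1** *Suppose that AF.2 holds. If $w\in W_s$ and $\sqrt d\,\|\nabla w\|_\infty\le\Lambda$, then*
$$f(u_s)\le f(w)+C\Lambda^{p-1}P\delta .$$

**Proof.** For $Q$ of level $i$, the coordinates of $w|_{\partial Q}$ lie in $[-\Lambda,\Lambda]$. Round them towards zero into $G_i$ to obtain a state $\hat y_Q$. This state is zero for the root and for the leaves outside $\Omega$. If $i<r$, round the vectors $(w(a)-w(x_Q))/h_i$ in the same way to obtain a completion $\hat g$ of $\hat y_Q$.

The entries of $(\hat g-w)(x_Q)$ are at most $\delta_i$ in absolute value. Those of $(\hat g-w)(a)-(\hat g-w)(x_Q)$ are at most $\delta_ih_i$ when $a$ is a portal of $Q$, or a portal of a child in the interior of $Q$. Since $w|_{\partial Q}\in Y_Q$, the latter bound extends to all $a\in\partial Q$ by interpolation. Using $h_i\le2$, we deduce that $\|\hat g-w\|_{Q'}\le4\delta_i$ for each child, and hence that $\|\hat g-\hat y_{Q'}\|_{Q'}\le5\delta_{i+1}$.

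The rounded states are therefore admissible in (2.3). Induction and AF.2 give

$$m_{Q_*}(0)\le\sum_{\text{leaves}}m_Q(\hat y_Q)\le f(w)+C\Lambda^{p-1}\delta .$$

On the other hand, $m_{Q_*}(0)=\sum_{\text{leaves}}m_Q(y_Q)$. By (2.4), AF.2 and $P\delta\le1\le\Lambda$, this sum differs from $f(u_s)$ by at most $C\Lambda^{p-1}P\delta$. □

We next study how well the $W_s$ approximate $V$. We need two technical lemmas, in which levels refer to any one of the origins $\sigma_s$. The first is a maximal form of an inequality familiar from multilevel preconditioning [8].

**Lemma 3.2** *For $l=1,\dots,r$, let $\psi_l$ be a compactly supported function of level $l$, and put $\omega_l^2=h_l^{d-2}\sum_a|\psi_l(a)|^2$, the sum being over the nodes of level $l$. Then the partial sums $e_j=\sum_{l\le j}\psi_l$ satisfy*
$$\big\|\max_j|\nabla e_j|\big\|_2^2\le C\sum_l\omega_l^2 .$$

**Proof.** Let $E_j$ denote averaging over each simplex $S$ of level $j$. For $l\ge j$, the divergence theorem and the Cauchy–Schwarz inequality give

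$$\|E_j\nabla\psi_l\|_2^2\le Ch_j^{-1}\sum_S\int_{\partial S}|\psi_l|^2\le C2^{j-l}\omega_l^2.\tag{3.1}$$

Since $\nabla\psi_j=E_j\nabla\psi_j$, it follows that $|\langle\nabla\psi_j,\nabla\psi_l\rangle|\le C2^{(j-l)/2}\omega_j\omega_l$. Hence $\|\nabla e_r\|_2^2\le C\sum\omega_l^2$. Now write

$$\nabla e_j=E_j\nabla e_r-\sum_{l>j}E_j\nabla\psi_l .$$

Doob's inequality bounds the maximum over $j$ of the first term. By (3.1) and Young's convolution inequality, the squared norms of the second term sum over $j$ to at most $C\sum\omega_l^2$. □

The second lemma expands a function in hats, with coefficients controlled by quantities that do not depend on the shift. These are the local affine approximation errors studied by Dorronsoro [13],

$$\beta_j(x)^2=h_j^{-d-2}\min_{\ell\text{ affine}}\int_{B(x,6h_j)}|v-\ell|^2 .$$

**Lemma 3.3** *Let $v\in V$ and $R=\|\nabla v\|_\infty$. Then, for all $x$ and $i$,*

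$$\sum_j\int_{\mathbb R^d}\beta_j^2\le C\|\nabla v\|_2^2\qquad\text{and}\qquad\sum_{j\ge i}\int_{B(x,4h_i)}\beta_j^2\le CR^2h_i^d.\tag{3.2}$$

*For each $s$, there is an expansion $v=\sum_{j=1}^r\sum_ac_{j,a}\varphi_{j,a}$ in hats supported in $\overline\Omega$ such that, if $v_j$ is the sum of the terms of level at most $j$,*

$$|\nabla v_j|\le CR,\qquad|c_{j,a}|\le CRh_j,\qquad h_j^{d-2}|c_{j,a}|^2\le C\int_{B(a,h_j/2)}\beta_j^2 .\tag{3.3}$$

**Proof.** Let $v^{(j)}$ be obtained by restricting the Fourier transform of $v$ to the frequencies $|k|\le2^j$. The second-order Poincaré inequality and Fubini's theorem give

$$\int\beta_j^2\le C\big(4^j\|v-v^{(j)}\|_2^2+4^{-j}\|\nabla^2v^{(j)}\|_2^2\big).$$

Since $\sum_{2^j<|k|}4^j+\sum_{2^j\ge|k|}4^{-j}|k|^4\le C|k|^2$, Plancherel's theorem yields the first part of (3.2). This argument is valid for any $v\in H^1(\mathbb R^d)$. Applying it to $\eta\,(v-v(x))$, where $\eta$ is a standard cutoff equal to one on $B(x,10h_i)$ and supported in $B(x,11h_i)$, gives the second part.

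Call a node $a$ of level $j$ *inner* if $B(a,h_j)\subset\overline\Omega$. For $0\le j<r$, let $v_j$ be the function of level $j$ that equals the mean of $v$ over $B(a,h_j)$ at each inner node $a$, and zero at the other nodes. Then $v_0=0$. Put $v_r=v$ and $c_{j,a}=(v_j-v_{j-1})(a)$.

The value $v_{j-1}(a)$ is the mean of the values at one or two nodes $b\in B(a,h_j)$ of level $j-1$, whose mean position is $a$. If one of these nodes is inner, then so is $a$. Thus $c_{j,a}=0$ unless $a$ is inner, and we obtain an expansion of the required form. Moreover, $|v_j(a)-v(a)|\le CRh_j$ at every node of level $j$, which gives the first two bounds of (3.3).

For the third, take $x\in B(a,h_j/2)$ and let $\ell$ attain the minimum defining $\beta_j(x)$. Since interpolation reproduces $\ell$, it suffices to prove that

$$|v_l(b)-\ell(b)|\le Ch_j\beta_j(x)$$

for $l\in\{j-1,j\}$ and every node $b\in B(a,h_j)$ of level $l$. There are three cases.

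- If $l=r$, the bound holds because $v-\ell$ is affine on a simplex with vertex $b$.
- If $l<r$ and $b$ is inner, then $v_l(b)-\ell(b)$ is the mean of $v-\ell$ over $B(b,h_l)$, and the Cauchy–Schwarz inequality applies.
- Otherwise $v_l(b)=0$, and $B(b,2h_l)\subset B(x,6h_j)$ contains a cube $S$ of side $h_l$ on which $v=0$. As $\ell$ is affine, $|\ell(b)|^2\le Ch_j^{-d}\int_S|\ell|^2\le Ch_j^2\beta_j(x)^2$. □

We are now ready for the approximation theorem on which the rest of the paper depends.

**Theorem 3.4** *There is a constant $C_0\ge1$, depending only on $d$ and $\nu$, with the following property. For every $v\in V$, there exist $s\in\{0,\dots,P\}$ and $w\in W_s$ such that*

$$\|\nabla(v-w)\|_2^2\le\frac{C_0}{P}\|\nabla v\|_2^2\qquad\text{and}\qquad\|\nabla w\|_\infty\le C_0\|\nabla v\|_\infty .\tag{3.4}$$

**Proof.** Assume that $R=\|\nabla v\|_\infty>0$, and measure distances in the maximum norm. We delete terms from the expansion of Lemma 3.3. The *weight* of a set of terms is the sum of the corresponding numbers $h_j^{d-2}|c_{j,a}|^2$.

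*Choice of the shift.* Let $\Sigma_i$ be the union of the hyperplanes $(x-\sigma_s)_k\in h_i\mathbb Z$. Call the term $(j,a)$ *forbidden* if $j\ge K$ and $a\in\Sigma_{j-K}$. A hat of level $j\ge K$ that is not forbidden vanishes on $\Sigma_{j-K}$, and hence on the boundary of every cube of level $i\le j-K$. Any sum of terms that are not forbidden therefore belongs to $W_s$.

By (3.3), the weight $\mathcal E_s$ of the forbidden terms satisfies

$$\mathcal E_s\le C\sum_{j=K}^r\int_{\{\operatorname{dist}(x,\Sigma_{j-K})\le h_j\}}\beta_j^2 .$$

Fix $x$ and $j$. If $\operatorname{dist}(x,\Sigma_{j-K})\le h_j$, then $2^{j-K}(x_k+s/(P+1))$ is within $2/P$ of an integer for some $k$. Because $P+1$ is odd, the numbers $2^{j-K}s/(P+1)$ run, modulo one, through all the multiples of $1/(P+1)$. The condition thus holds for at most $7d$ values of $s$. By (3.2), $\sum_s\mathcal E_s\le C\|\nabla v\|_2^2$, and we may fix $s$ with

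$$\mathcal E_s\le CP^{-1}\|\nabla v\|_2^2.\tag{3.5}$$

*A stopping rule.* Deleting the forbidden terms may create large gradients, since contributions from many levels can accumulate. We prevent this by deleting more.

Let $e_j$ be the sum of the forbidden terms of level at most $j$. Call a simplex $S$ of level $j$ *critical* if $|\nabla e_j|>R$ on it, and write $h_S=h_j$. The critical simplices that are maximal for inclusion have disjoint interiors. By Lemma 3.2 and Chebyshev's inequality,

$$R^2\sum_{S\text{ maximal}}|S|\le C\mathcal E_s.\tag{3.6}$$

Define the $\frac12$-Lipschitz function

$$\rho(x)=\max_{S\text{ critical}}\big(h_S-\tfrac12\operatorname{dist}(x,S)\big)_+,$$

with $\rho=0$ if no simplex is critical. The maximum may be restricted to maximal simplices. Call the term $(l,a)$ *stopped* if $h_l\le\rho(a)$, and let $w$ be the sum of the terms that are neither forbidden nor stopped. Then $w\in W_s$.

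*The error.* If $(l,a)$ is stopped, there is a maximal $S$ with $h_l\le h_S$ and $\operatorname{dist}(a,S)\le2h_S$. Then $B(a,h_l/2)\subset B(x_S,4h_S)$, where $x_S$ is the barycentre of $S$. By (3.3) and the second part of (3.2), the terms associated with a given $S$ have weight at most $CR^2|S|$. In view of (3.6), all the deleted terms together have weight at most $C\mathcal E_s$. Lemma 3.2 and (3.5) now give the first part of (3.4).

*The Lipschitz bound.* Let $x$ be interior to a simplex of level $r$, and consider the terms $(l,a)$ whose support contains $x$. They satisfy $|\rho(a)-\rho(x)|\le h_l/2$. Hence none is stopped if $h_l>2\rho(x)$, and all are stopped if $h_l\le\rho(x)/2$.

Let $j$ be the largest level in $\{1,\dots,r\}$ with $h_j>2\rho(x)$, or $j=0$ if there is none. Then $\nabla w(x)$ equals $\nabla v_j(x)-\nabla e_j(x)$ plus at most $2(d+1)$ contributions from the levels $j+1$ and $j+2$. By (3.3), these contributions and $\nabla v_j(x)$ are each bounded by $CR$.

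Finally, $e_0=0$. If $j\ge1$, the simplex of level $j$ containing $x$ is not critical, since otherwise $\rho(x)\ge h_j$. Thus $|\nabla e_j(x)|\le R$, and the proof is complete. □

Minimizers of $f$ need not be Lipschitz continuous uniformly in $r$, but they are close to functions that are. This is a discrete counterpart of the higher integrability of minimizers [25]. We prove it by the Lipschitz truncation of Acerbi and Fusco [1], a finite element version of which appears in [11].

**Lemma 3.5** *Suppose that AF.1–AF.2 hold. Then $f$ has a global minimizer $u_*$, and $\|\nabla u_*\|_p\le C$. There is a $\theta>0$, depending only on $d,\nu,p,\kappa$, such that, for every $\lambda\ge1$, some $v\in V$ satisfies*

$$\|\nabla v\|_\infty\le C\lambda\qquad\text{and}\qquad f(v)-f(u_*)+\|\nabla(v-u_*)\|_p^p\le C\lambda^{-\theta}.$$

**Proof.** The first assertion follows from continuity, AF.1, (2.1) and $f(0)\le\kappa$.

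Let $M$ be the Hardy–Littlewood maximal function of $|\nabla u_*|$, and let $\mathcal B$ be the union of the elements on which $M>2\lambda$ everywhere. The weak-type inequality gives

$$|\mathcal B|\le\frac C\lambda\int_{\{|\nabla u_*|>\lambda\}}|\nabla u_*| .\tag{3.7}$$

Every other element contains a point where $M\le2\lambda$, so that $|\nabla u_*|\le C\lambda$ on that element. We also have the classical pointwise inequalities

$$|u_*(x)-u_*(y)|\le C|x-y|\,(M(x)+M(y)),\qquad|u_*(x)|\le C\operatorname{dist}(x,\partial\Omega)\,M(x).$$

They show that $u_*$ is $C\lambda$-Lipschitz on the set formed by the vertices of these other elements and the nodes of $\partial\Omega$. Take a Lipschitz extension from this set and interpolate it. We obtain $v\in V$ with $v=u_*$ outside $\mathcal B$ and $\|\nabla v\|_\infty\le C_1\lambda$.

Applying (2.1) to $u_*-v$ shows that $\sum_{T\subset\mathcal B}|T||u_*(x_T)|\le C\lambda|\mathcal B|+\int_{\mathcal B}|\nabla u_*|$. Hence AF.1 and Young's inequality yield

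$$0\le f(v)-f(u_*)\le C\lambda^p|\mathcal B|-\frac1{2\kappa}\int_{\mathcal B}|\nabla u_*|^p.\tag{3.8}$$

Put $\Phi(\lambda)=\int_{\{|\nabla u_*|>\lambda\}}|\nabla u_*|^p$, and let $A\ge\max(2,C_1)$. Then $\{|\nabla u_*|>A\lambda\}\subset\mathcal B$, and (3.7)–(3.8) give

$$\Phi(A\lambda)\le C_2\big[\Phi(\lambda)-\Phi(A\lambda)+A^{1-p}\Phi(A\lambda)\big],$$

with $C_2$ independent of $A$. Choose $A$ so that $C_2A^{1-p}\le\frac12$. Then $\Phi(A\lambda)\le\frac{2C_2}{1+2C_2}\Phi(\lambda)$ for all $\lambda\ge1$, and so $\Phi(\lambda)\le C\lambda^{-\theta}$ for some $\theta>0$.

By (3.8), both $f(v)-f(u_*)$ and $\|\nabla(v-u_*)\|_p^p$ are at most $C\lambda^p|\mathcal B|$. By (3.7), this is at most $C\Phi(\lambda)$. □

We may now prove our main result.

**Theorem 3.6** *Suppose that AF.1–AF.2 hold, and let $\epsilon\in(0,\frac12]$. The parameters of Algorithm 2.1 can be chosen, in terms of $\epsilon,d,\nu,p,\kappa$ only, so that it returns $u\in V$ with*

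$$f(u)\le\min_Vf+\epsilon .$$

*The number of operations is at most*

1. $\exp(C\epsilon^{-\gamma})\,n$ *in general, where $\gamma$ depends only on $d,\nu,p,\kappa$;*
2. $\exp\big(C\epsilon^{2(1-d)}\log(1/\epsilon)\big)\,n$ *if $p=2$;*
3. $\exp\big(C\epsilon^{1-d}\log(1/\epsilon)\big)\,n$ *if AF.3 holds.*

**Proof.** It suffices to obtain the error $C\epsilon$, since $\epsilon$ may then be rescaled. Take $v$ from Lemma 3.5 with $\lambda=\epsilon^{-1/\theta}$, and then $s$ and $w$ from Theorem 3.4. We have $\sqrt d\,\|\nabla w\|_\infty\le\Lambda$ for a suitable $\Lambda=C\lambda$. With $\delta=\epsilon/(P\Lambda^{p-1})$, Lemma 3.1 gives $f(u)\le f(w)+C\epsilon$. It remains to choose $P$ so that $f(w)\le f(u_*)+C\epsilon$. In each case below, $P$ is rounded up to a power of two.

In general, AF.2, (2.1) and (3.4) give

$$f(w)-f(v)\le C\lambda^{p-1}\|\nabla(w-v)\|_2\le C\lambda^pP^{-1/2},$$

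and we take $P=\lambda^{2p}\epsilon^{-2}$.

If $p=2$, then $\|\nabla v\|_2$ and $\|\nabla w\|_2$ are at most $C$. The Cauchy–Schwarz inequality improves the last bound to $CP^{-1/2}$, and we take $P=\epsilon^{-2}$.

If AF.3 holds, put $e=w-u_*$. Semiconcavity and (2.1) give

$$f(u_*+e)+f(u_*-e)-2f(u_*)\le4\kappa\|\nabla e\|_2^2 .$$

Since $f(u_*-e)\ge f(u_*)$, we obtain $f(w)-f(u_*)\le4\kappa\|\nabla e\|_2^2\le C(\epsilon+P^{-1})$. We take $P=\epsilon^{-1}$.

In all three cases $\log(P\Lambda/\delta)\le C\log(1/\epsilon)$, and Lemma 2.1 gives the operation counts. □

We conclude this section by showing that the third bound is nearly optimal. We use the Gap Exponential Time Hypothesis [12, 21] in the following form.

**Gap-ETH** There are constants $c_*,\gamma_*>0$ and an integer $D\ge3$ for which no deterministic algorithm solves the following problem in time $O(2^{c_*N})$. A 3-CNF formula with $N$ clauses is given, in which each variable occurs at most $D$ times. One must distinguish the case where it is satisfiable from the case where every assignment violates at least $\gamma_*N$ clauses.

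The hypothesis is usually stated for formulas with linearly many clauses. The bound on occurrences then comes from the linear-size reduction of [22]. Routing a formula through a cube, as we do below, is a known device for geometric lower bounds (see [19]). The additional point here is to encode the formula robustly in the gradient of one scalar function.

**Theorem 3.7** *For each $d\ge2$ there is an integer $A$ with the following property. Consider the problems (1.1) with $\nu=1$ and*

$$F_T(z,\xi)=\operatorname{dist}^2(\xi,\mathcal K_T),\qquad\emptyset\ne\mathcal K_T\subset\{-A,\dots,A\}^d,$$

*which satisfy AF.1–AF.3 with a common $\kappa$. If Gap-ETH holds, there is a $c>0$ such that no deterministic algorithm finds $u\in V$ with $f(u)\le\min f+\epsilon$, for all these problems and all $\epsilon\in(0,\frac12]$, in $\exp(c\epsilon^{1-d})\,n^{O(1)}$ bit operations.*

**Proof.** Take a formula as in Gap-ETH and put $L=\lceil(3N)^{1/(d-1)}\rceil$. Choose $r$ with $2dL<2^r\le4dL$, and write $h=h_r$. After scaling by $h$, the set $\{1,\dots,L\}^{d-1}\times\{1,\dots,2dL\}$ consists of nodes in $\Omega$. We view it as a stack of $2dL$ layers. Place the variables at distinct nodes of the first layer and the clauses at distinct nodes of the last.

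*Wires.* Any permutation of the mesh $\{1,\dots,L\}^{d-1}$ can be realized by at most $(2d-3)L$ rounds of disjoint exchanges of neighbours, and these rounds can be found in polynomial time. This follows from the routing bounds of [2] for paths and Cartesian products.

The incidence graph of variables and clauses is bipartite with degrees at most $D$, so it splits into $D$ matchings. Extend each matching to a permutation and perform one round per layer. Every occurrence of a variable in a clause is then represented by a grid path, or *wire*, joining their nodes. At most $2D$ wires visit any node.

*Integrands.* A *label* of a node in $\Omega$ assigns a bit to each wire visiting it, subject to two rules. At the node of a variable, the wires of that variable carry equal bits. At the node of a clause, the bits on the wires of that clause satisfy it.

A node has at most $4^D$ labels. Give them distinct codes $\alpha\in\{1,\dots,2^d4^D\}$, using disjoint ranges of codes for the $2^d$ classes of nodes modulo $2h$. Each boundary node has a single label, with code $0$.

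Let $\mathcal K_T$ consist of the gradients of the affine functions that take the values $h(2^\alpha-1)$ at the vertices of $T$, for all labellings of these vertices that agree on common wires. These gradients are integer vectors with entries bounded by $A=2^{2^d4^D}$. A satisfying assignment labels all nodes consistently. Hence, if some $\mathcal K_T$ is empty, the formula is unsatisfiable and we stop. If the formula is satisfiable, then $\min f=0$.

*Decoding.* Conversely, let $u\in V$. Call $T$ *good* if $\operatorname{dist}(\nabla u|_T,\mathcal K_T)<1/(2d)$. In that case, choose a labelling of its vertices that attains the distance. At most $Ch^{-d}f(u)$ elements are not good.

Let $[a,b]$ be an edge of a good element, with $a\in\Omega$. The codes $\alpha$ and $\alpha'$ of its endpoints are distinct, and $2^\alpha-2^{\alpha'}$ is the integer nearest to $(u(a)-u(b))/h$. A nonzero difference of two powers of two determines both powers. Two good elements sharing this edge therefore give the same label to $a$.

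The elements containing $a$ are connected through common facets containing $a$. Since $d\ge2$, each such facet contains an edge at $a$. If all these elements are good, then $a$ has a well-defined label, and we call $a$ good. Consecutive good nodes of a wire lie in a common element, and so they give it the same bit.

Now read an assignment from the good variable nodes, choosing the other variables arbitrarily. Every clause whose wires visit only good nodes is satisfied. Hence at most $Ch^{-d}f(u)$ clauses are violated.

*Conclusion.* Since $N$ is comparable to $h^{1-d}$, the second case of Gap-ETH implies $\min f\ge c_1h$ for a constant $c_1\in(0,1]$. Minimization to accuracy $\epsilon=c_1h/2$ thus distinguishes the two cases. Here $\epsilon^{1-d}\le CN$ and $n\le CN^2$. An algorithm as in the statement, with $c$ small enough, would therefore contradict Gap-ETH. □

On these problems, and with rational parameters, Algorithm 2.1 handles only rational numbers of polynomial length. The upper and lower bounds may therefore be compared in the same model of computation.

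## 4 Application to second-order criticality

We now return to the question raised by [17]: what does curvature along a fixed set of directions say about the whole Hessian? At a point where the integrands are twice differentiable, the Hessian of $f$ is a quadratic form

$$H(v)=\sum_T|T|\,H_T\big(v(x_T),\nabla v|_T\big).$$

We suppose only that the quadratic forms $H_T$ satisfy

$$|H_T(\zeta)|\le\kappa|\zeta|^2.\tag{4.1}$$

We measure curvature in the energy norm. For a closed set $\mathcal D$ of directions with $\|\nabla w\|_2=1$, put

$$\tau=\min_{v\in V,\ \|\nabla v\|_2=1}H(v),\qquad\chi=\min_{w\in\mathcal D}H(w).$$

A first-order critical point is second-order critical if $\tau\ge0$. It is weakly second-order critical in the sense of [17] if $\chi\ge0$.

Suppose that the prolongation is by linear interpolation and that the coarsest grid has one unknown. The test directions of [17] are then the normalized hats of all levels, and these do not control $\tau$. Indeed, let $\nu=1$ and

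$$H(v)=\|\nabla v\|_2^2-\tfrac32\|\partial_1v\|_2^2 .$$

By symmetry, every normalized hat has curvature $1-3/(2d)\ge\frac14$. Yet functions oscillating rapidly in $x_1$ show that $\tau\to-\frac12$ as $r\to\infty$.

The situation is different for the fixed set

$$\mathcal D_P=\Big\{w\in\bigcup_{s=0}^PW_s\ \Big|\ \|\nabla w\|_2=1\Big\}.$$

**Theorem 4.1** *Suppose that (4.1) holds. If $P\ge4C_0$ and $\mathcal D=\mathcal D_P$, then*

$$\tau\le\chi\le\tau+16C_0\kappa/P.\tag{4.2}$$

*Moreover, for $\epsilon\in(0,\kappa]$, a deterministic algorithm using at most $C(\kappa/\epsilon)^{2d-2}n$ operations either certifies that $\tau>-\epsilon$, or returns a nonzero $w\in V$ with $H(w)\le-\frac12\epsilon\|\nabla w\|_2^2$. Here $C$ depends only on $d$ and $\nu$.*

**Proof.** By (2.1), $|H(v)|\le2\kappa\|\nabla v\|_2^2$. Let $v$ attain $\tau$ and take $w$ from Theorem 3.4, so that $\|\nabla w\|_2\ge\frac12$. The form $H-\tau\|\nabla\cdot\|_2^2$ is positive semidefinite and has $v$ in its kernel. Its value at $w$ thus equals its value at $w-v$, which is at most $4\kappa C_0/P$. Dividing by $\|\nabla w\|_2^2$ proves (4.2).

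Let $P$ be the least power of two not smaller than $32C_0\kappa/\epsilon$, and put $\tilde H=H+\frac12\epsilon\|\nabla\cdot\|_2^2$. If $\tilde H$ is positive definite on every $W_s$, then (4.2) gives $\tau>-\epsilon$. We test this by elimination along the dissection.

For a cube $Q$, let $W_Q$ be the space of functions of level $r$ on $Q$ that vanish on $Q\setminus\Omega$ and satisfy the trace conditions of (2.2) on $Q$ and on its descendants. Let $Z_Q\subset Y_Q$ be the space of their traces. Let $\tilde H_Q$ be the part of $\tilde H$ contributed by the elements in $Q$.

We say that $Q$ *passes* if $\tilde H_Q$ is positive definite on the members of $W_Q$ with zero trace. The minimum of $\tilde H_Q$ for a prescribed trace is then a quadratic form $m_Q$ on $Z_Q$. Leaves pass trivially.

Suppose that all the children $Q'$ of $Q$ pass. Consider the form $\sum_{Q'}m_{Q'}(g|_{\partial Q'})$ on the linear space of maps $g$ with $g|_{\partial Q'}\in Z_{Q'}$ for each child and $g|_{\partial Q}\in Y_Q$. There are two cases.

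- The form is positive definite on the subspace $g|_{\partial Q}=0$. Then $Q$ passes, and $Z_Q$ and $m_Q$ are obtained by restriction and by a Schur complement.
- Otherwise, symmetric elimination gives a nonzero $g$ in that subspace with nonpositive value. Extend it into the children by back-substitution, and by zero outside $Q$. This yields a nonzero $w\in W_s$ with $\tilde H(w)\le0$, which we return.

If the root passes, then $\tilde H$ is positive definite on $W_s$.

A cube of level $r-k$ requires dense linear algebra in dimension at most $C\min(2^k,P)^{d-1}$. The total cost is therefore at most

$$C(P+1)\,n\sum_{k\ge0}2^{-dk}\min(2^k,P)^{3(d-1)}\le CP^{2d-2}n .\qquad\square$$

Thus, under (4.1), a point that is weakly second-order critical with respect to $\mathcal D_P$ satisfies $\tau\ge-16C_0\kappa/P$, whatever the mesh. Since $\mathcal D_P$ is fixed and closed, it is, after renormalization, an admissible set of test directions in the convergence theory of [17].

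For comparison, the Lanczos method with a random start [20] has a better dependence on $\epsilon$, but its bound contains a factor $\log n$ and it may fail with positive probability. Deterministic methods that see a general Hessian only through products need a number of products proportional to the dimension to escape saddle points [14]. Theorem 4.1 avoids both limitations by using the element structure. Compression of separators is also the basis of fast direct solvers such as [24], where it is adapted to the matrix. Here it is fixed in advance, and (4.2) holds for every form satisfying (4.1), definite or not.

## 5 Conclusions and extensions

We have shown that discretized nonconvex energies satisfying AF.1–AF.2 can be minimized globally, to any fixed accuracy, with work proportional to the number of unknowns. For semiconcave integrands of quadratic growth, the dependence on the accuracy is optimal under Gap-ETH, up to a logarithmic factor in the exponent. For bounded element Hessians, the same test subspaces turn weak second-order criticality into approximate second-order criticality. The corresponding curvature test is linear in $n$ and polynomial in $1/\epsilon$.

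The constants in Theorem 3.6 are large, and Algorithm 2.1 is not proposed as a practical solver in its present form. Replacing its tables by adaptively built models is a natural next step. We have also treated only uniform grids on a cube, and our growth assumption excludes integrands that blow up under compression, as in nonlinear elasticity. Finally, we do not know whether the logarithm in the third bound of Theorem 3.6 can be removed, as it can for the travelling salesman problem [19], or what the optimal exponent is without semiconcavity.

## References

[1] E. Acerbi and N. Fusco. An approximation lemma for $W^{1,p}$ functions. In *Material Instabilities in Continuum Mechanics*, pages 1–5. Oxford University Press, 1988.

[2] N. Alon, F. R. K. Chung, and R. L. Graham. Routing permutations on graphs via matchings. *SIAM Journal on Discrete Mathematics*, 7:513–530, 1994.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45:753–782, 1998.

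[4] S. Bagon and M. Galun. A unified multiscale framework for discrete energy minimization. arXiv:1204.4867, 2012.

[5] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41:153–180, 1994.

[6] A. Borzì and K. Kunisch. A globalization strategy for the multigrid solution of elliptic optimal control problems. *Optimization Methods and Software*, 21:445–459, 2006.

[7] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28:1121–1150, 2018.

[8] J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Mathematics of Computation*, 55:1–22, 1990.

[9] H. Calandra, S. Gratton, E. Riccietti, and X. Vasseur. On high-order multilevel optimization strategies. arXiv:1904.04692, 2019.

[10] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete and Computational Geometry*, 20:359–373, 1998.

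[11] L. Diening, C. Kreuzer, and E. Süli. Finite element approximation of steady flows of incompressible fluids with implicit power-law-like rheology. *SIAM Journal on Numerical Analysis*, 51:984–1015, 2013.

[12] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[13] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society*, 95:21–31, 1985.

[14] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.

[15] G. Fantuzzi and F. Fuentes. Global minimization of polynomial integral functionals. *SIAM Journal on Scientific Computing*, 46, 2024.

[16] A. George. Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, 10:345–363, 1973.

[17] S. Gratton, A. Sartenaer, and Ph. L. Toint. Second-order convergence properties of trust-region methods using incomplete curvature information, with an application to multigrid optimization. Report 05/08, Department of Mathematics, University of Namur, 2005.

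[18] S. Gratton, A. Sartenaer, and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM Journal on Optimization*, 19:414–444, 2008.

[19] S. Kisfaludi-Bak, J. Nederlof, and K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. In *Proceedings of FOCS*, 2021.

[20] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13:1094–1122, 1992.

[21] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.

[22] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[23] T. Pock, D. Cremers, H. Bischof, and A. Chambolle. Global solutions of variational models with convex regularization. *SIAM Journal on Imaging Sciences*, 3:1122–1145, 2010.

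[24] J. Xia, S. Chandrasekaran, M. Gu, and X. S. Li. Superfast multifrontal method for large structured linear systems of equations. *SIAM Journal on Matrix Analysis and Applications*, 31:1382–1411, 2009.

[25] M. Giaquinta and E. Giusti. On the regularity of the minima of variational integrals. *Acta Mathematica*, 148:31–46, 1982.
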